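# Sufficiency, Graded Separability and the Limits of Exact Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a finite library of conditional probability tables, and build dynamic Bayesian networks in which each variable chooses at random which table to apply and which parents to read. For which libraries can future marginals be computed exactly in polynomial time? Pfeffer showed that separable tables qualify. I settle the question for every library over finite domains and every query. Either marginals of some fixed order are sufficient over any horizon, and prediction takes polynomial time, or prediction is #P-hard. In the second case the counting exponential-time hypothesis implies that exponential time is necessary. Which case holds is decidable, though EXPSPACE-hard.

All queries fall in the first case exactly when the library has a structure that I call graded separability. This is in turn equivalent to a spectral property: no external input can change an eigenvalue of a system built from the library. For a single type of binary variable, graded separability is Pfeffer's separability. In that setting I also classify systems without random choice, where exactly three more tractable classes appear.

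## 1 Introduction

A dynamic Bayesian network (DBN) describes a process with many state variables by a collection of small tables. The short description rarely makes inference cheap, because correlations spread through the system over time. Pfeffer [Pfe01] found an exception. Call a table *separable* if it is a mixture of tables with one parent each. If all tables are separable, the marginals of the individual variables determine the marginals one step later. Exact prediction is then easy however the variables are connected. Asavathiratham's influence model [Asa00] has the same property.

Pfeffer presented separability as one step in a search for structures that support inference in dynamic systems. What are the other structures? Could an efficient exact algorithm work for some reason other than the sufficiency of marginals?

This paper answers both questions for structure that resides in the tables. I keep the random switching between modes that underlies separability, but let the modes come from an arbitrary finite library of tables, with any numbers of parents and any finite domains. There are three main results.

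1. For each library and query, either marginals of one fixed order are sufficient in all networks, or the order needed grows linearly with the size of the network (Theorem 2.4).
2. The first case holds for all queries iff the library is *graded separable* (Theorem 3.2). This extends the equivalence of sufficiency and separability from one table to everything a library can generate.
3. Prediction takes polynomial time in the first case and is #P-hard in the second (Theorem 4.2). So unless FP = #P, sufficiency is the only source of tractability in these systems.

Earlier work approaches the problem from two sides. One gives sufficient conditions for moment equations to close, for polynomial processes [CKT12], reaction networks [SS15, Son16] and probabilistic loops [MSBK22]. These conditions do not say what happens when they fail. The other gives dichotomies for counting constraint satisfaction [CC17], which concern arbitrary products of factors and so correspond to inference with evidence. They cannot see the effect studied here: with evidence, even separable tables are #P-hard (Section 4.4). The closest classification I know concerns counting solutions of equations over deterministic two-valued operations [Krz06].

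The main difficulty is cancellation. A table may create a high-order dependence that later tables destroy, and a shared parent may combine two harmless dependences into a harmful one. I use Higman's lemma to extract a small repeatable cause from any unbounded growth, and invariant theory to construct a grading when there is none.

The results concern exact computation, since additive approximations are always available by sampling. They also allow arbitrary connections between variables, so they do not address tractability that comes from restricting the graph.

## 2 Sufficiency of Bounded Order

A *library* $\Gamma$ consists of finitely many *types* $\tau$, each with a finite domain $D_\tau$, and finitely many tables $P(z\mid x_1,\dots,x_r)$ with rational entries. Each table prescribes the types of its child and parents. I assume that $\Gamma$ contains the *constants*, the parentless tables that produce a given value with certainty. One value in each domain is called $0$. A *signature* $\sigma$ is a finite list of types, and $V_\sigma$ is the space of rational-valued functions whose arguments have these types. A *query* is a function $\varphi\in V_\sigma$ whose expectation we want. An indicator function gives a marginal probability.

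A *network from $\rho$ to $\sigma$* is a Bayesian network with a list of input nodes of signature $\rho$ and a list of outputs of signature $\sigma$. Inputs have no parents or tables. Every other node has a table from $\Gamma$, and one node may fill several of its parent positions. Outputs are arbitrary nodes, possibly repeated. The network defines a linear map $N:V_\sigma\to V_\rho$ by

$$(N\varphi)(x)=E[\varphi(\text{outputs})\mid \text{inputs}=x].$$

Feeding the outputs of $M$ into $N$ gives the map $MN$. By eliminating nodes in reverse topological order, we can write every such map as a sequence of four *basic operations*, each of which is itself a network:

- (a) permute the arguments;
- (b) add an unused argument;
- (c) identify two arguments of the same type;
- (d) average one argument over a table, whose parents become new arguments.

Call a function *pure* if it vanishes whenever one of its arguments is $0$. Every function $f$ of $n$ arguments is uniquely a sum $\sum_{S\subseteq[n]}f_S(x_S)$ of pure *components*, given by

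$$f_S(x_S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(x_{S'},0). \tag{1}$$

Here $(x_{S'},0)$ agrees with $x$ on $S'$ and is $0$ elsewhere. The *order* of $f$ is the largest $|S|$ with $f_S\ne0$, and the zero function has order $0$. By (1), $f$ has order at most $k$ iff it is a sum of functions that each depend on at most $k$ arguments.

**Lemma 2.1:** *The marginals over sets of at most $k$ arguments determine $E[f]$ iff $f$ has order at most $k$.*

**Proof:** "If" is linearity of expectation. For "only if", I extend the four-point argument of [Pfe01]. Suppose $f_S(x_S)\neq0$ and $|S|>k$. Consider the uniform distributions on the points $(x_{S'},0)$, $S'\subseteq S$, with $|S'|$ even and with $|S'|$ odd. A set of at most $k$ arguments misses some $i\in S$, and toggling $i$ shows that the two distributions have the same marginal on that set. By (1) they give $f$ different expectations. ∎

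**Definition 2.2:** For $\varphi\in V_\sigma$, let $K_\rho(\varphi)$ be the span of the functions $N\varphi$, over all networks $N$ from $\rho$ to $\sigma$. Let $K(\varphi)$ be the union of these spaces, and let $k(\varphi)$ be the supremum of the orders of its members. The query $\varphi$ is *tame* if $k(\varphi)$ is finite, and *wild* otherwise. ∎

Thus $\varphi$ is tame iff, for some fixed $k$, the $k$-variable marginals of the inputs are sufficient for $E[\varphi]$ in every network. Two facts will be used often. If $\psi\in K(\varphi)$, then $K(\psi)\subseteq K(\varphi)$. The components of such a $\psi$ also lie in $K(\varphi)$, by (1).

A *controlled network* is a network $N$ from $(\rho,\tau)$ to $\rho$. Its last input is the *control*. Replacing the control by the constant $y$ gives a network $N_y$ from $\rho$ to $\rho$, which we can regard as the transition matrix of a Markov chain.

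**Definition 2.3:** A *pump* for $\varphi\in V_\sigma$ consists of a controlled network $N$ from $(\rho,\tau)$ to $\rho$, a value $a\in D_\tau$, and a network $R$ from $\rho$ to $\sigma$, such that $\Delta=N_a-N_0$ satisfies $\Delta^LR\varphi\ne0$ for all $L\geq 0$. ∎

**Theorem 2.4:** *A query $\varphi$ is wild iff it has a pump. In that case, for every $L\geq 1$ there is a network $M$ with $O(L)$ nodes such that $M\varphi$ has order $L$.*

The proof needs two lemmas. The first says that we can raise the order without losing the ability to raise it further.

**Lemma 2.5:** *If $\psi$ is wild, then for every $d$ there is a wild pure function in $K(\psi)$ with more than $d$ arguments.*

**Proof:** We may assume that $d$ is at least the order of $\psi$. Let $r\geq1$ bound the number of parents of a table. Suppose that all pure functions in $K(\psi)$ with between $d+1$ and $d+r$ arguments are tame. They have finitely many signatures, so they are spanned by finitely many of them, say $g_1,\dots,g_m$. Put $H_\rho=\sum_iK_\rho(g_i)$. This family is closed under networks and has bounded order. Let $F_\rho$ consist of the members of $K_\rho(\psi)$ of order at most $d$.

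Apply a basic operation to a member of $F$. The result lies in $K(\psi)$ and has order at most $d+r$. Its components lie in $K(\psi)$. Those with at most $d$ arguments contribute to $F$, and the rest contribute to $H$. So $F+H$ is closed under the basic operations. It contains $\psi$, and hence all of $K(\psi)$. This makes $\psi$ tame, a contradiction. ∎

A *restriction* of a pure function fixes some arguments, possibly none, to nonzero values and keeps the others in order. The next lemma uses the leading-word method familiar from [SS17]. It rests on Higman's lemma [Hig52]: in an infinite sequence of words over a finite alphabet, some word is a subsequence of a later one.

**Lemma 2.6:** *In any infinite sequence $\psi_1,\psi_2,\dots$ of pure functions, some $\psi_j$ is a linear combination of restrictions of later members.*

**Proof:** Regard an assignment of nonzero values as a word over the alphabet $\{(\tau,a):a\in D_\tau,\ a\ne0\}$, and order this alphabet. The *leading word* of a nonzero pure function is the lexicographically least word on which it is nonzero.

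Let $U_{j,\rho}$ be the span of those restrictions of $\psi_j,\psi_{j+1},\dots$ that have signature $\rho$. Let $W_j$ be the set of leading words of nonzero members of these spaces, over all $\rho$. Then $W_1\supseteq W_2\supseteq\cdots$.

Each $W_j$ is closed under deleting letters. Indeed, let $f\in U_{j,\rho}$ have leading word $w$, and fix its $i$th argument to $w_i$. The result belongs to $U_{j,\rho'}$ for the shortened signature $\rho'$. Its leading word is $w$ without its $i$th letter, because inserting a given letter at a given position preserves lexicographic order.

Suppose we could choose $w^j\in W_j\setminus W_{j+1}$ for every $j$. By Higman's lemma, some $w^i$ is a subsequence of $w^j$ with $i<j$. Then $w^i\in W_j\subseteq W_{i+1}$, a contradiction. So $W_j=W_{j+1}$ for some $j$. By Gaussian elimination, the dimension of a space of pure functions equals its number of leading words. Hence $U_{j,\rho}=U_{j+1,\rho}$ for all $\rho$, which proves the lemma. ∎

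**Proof of Theorem 2.4:** For "if", choose $s$ with $(\Delta^LR\varphi)(s)\ne0$. Pass the constants $s$ through $L$ copies of $N$, with separate controls, and then through $R$. This gives the function

$$f(y_1,\dots,y_L)=(N_{y_1}\cdots N_{y_L}R\varphi)(s).$$

By (1), $f_{[L]}(a,\dots,a)=(\Delta^LR\varphi)(s)\neq0$. So $f$ has order $L$. This also proves the second statement.

For "only if", apply Lemma 2.5 repeatedly. We obtain wild pure functions $\psi_1\in K(\varphi)$ and $\psi_{j+1}\in K(\psi_j)$ with strictly increasing numbers of arguments. Let $\psi=\psi_j$ be given by Lemma 2.6, and let $\rho$ be its signature.

Consider one of the restrictions that combine to give $\psi$. It comes from some $\psi_l\in K(\psi)$ with more arguments than $\psi$, so at least one argument has been fixed, say to $a$. Leave that one argument free and move it to the end. This gives a pure function $g\in K_{(\rho,\tau)}(\psi)$, and the restriction equals

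$$g(\cdot,a)=g(\cdot,a)-g(\cdot,0).$$

Now $g$ is a linear combination of functions $N\psi$, where $N$ is a controlled network. Therefore

$$\psi=A\psi,\qquad A=\sum_ic_i\Delta_i,$$

where each $\Delta_i$ has the form $N_a-N_0$.

The space $U=K_\rho(\varphi)$ is invariant under all networks from $\rho$ to $\rho$, and it contains $\psi\ne0$. So $A$ is not nilpotent on $U$, and $\operatorname{tr}(A^p|_U)\ne0$ for some $p\geq1$. Since $A^{p-1}$ is a linear combination of networks, $\operatorname{tr}(\Delta_iM|_U)\ne0$ for some $i$ and some network $M$. If $\Delta_i=N_a-N_0$, then

$$\Delta=\Delta_iM=(NM)_a-(NM)_0$$

comes from the single controlled network $NM$, and it is not nilpotent on $U$. Finally, $U$ is spanned by finitely many functions $R\varphi$. At least one of them is annihilated by no power of $\Delta$, and it completes the pump. ∎

The argument is a linear-algebraic counterpart of the Karp–Miller analysis of unbounded vector addition systems [KM69]. Section 4.2 shows that those systems are a special case.

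## 3 Graded Separability

Tameness refers to all networks at once. What does it say about the tables themselves?

A *grading* chooses, for each type $\tau$, a basis of $V_\tau$ that contains the constant function $1$. It gives this function weight $0$ and gives every other basis function $b$ a positive integer weight $w(b)$. The products $\prod_i b_i(x_i)$ form a basis of $V_\sigma$. The weight of such a product is $\sum_iw(b_i)$, and the weight of a function is the largest weight in its expansion.

**Definition 3.1:** $\Gamma$ is *graded separable* if it has a grading with the following properties.

- (G1) For every table $P$ and every basis function $b$ of its child's type, the function $\sum_zP(z\mid x_1,\dots,x_r)\,b(z)$ has weight at most $w(b)$.
- (G2) For basis functions $b,b'$ of the same type, the one-variable function $b(x)b'(x)$ has weight at most $w(b)+w(b')$. ∎

Suppose all positive weights equal $1$. Then (G2) is automatic, and (G1) says that the single-parent marginals are sufficient for each table. This is equivalent to separability [Pfe01, Asa06].

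Unequal weights give more. On the domain $\{0,\dots,q\}$, let $Z$ be binomial with $q$ trials and success probability $(x+y)/2q$. Give the basis function $z^j$ weight $j$. The $j$th moment of $Z$ is a polynomial of degree at most $j$ in $x+y$, and powers above $q$ reduce to lower ones, so (G1) and (G2) hold. For $q\geq2$ the table is not separable, since $E[Z(Z-1)]$ contains the term $xy$.

Condition (G2) accounts for shared parents and cannot be dropped. On $\{-1,0,1\}$, define a table by

$$E[Z]=x_1/8,\qquad E[Z^2]=(2+x_1x_2x_3)/4.$$

The weights $w(z)=1$ and $w(z^2)=3$ satisfy (G1). Yet $z^2$ produces the component $x_1x_2x_3$, and identifying two arguments gives $x_1^2x_3$. The step can be repeated on $x_1^2$, so $z^2$ is wild. The query $z$ is tame for the same table.

**Theorem 3.2:** *The following are equivalent.*

1. *$\Gamma$ is graded separable.*
2. *Every query is tame.*
3. *For every controlled network $N$, the eigenvalues of $N_y$, with their multiplicities, do not depend on $y$.*

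The proof uses three results of invariant theory. Let $G=\prod_\tau GL(V_\tau\otimes\mathbb C)$. Let $\mathcal X$ be a finite direct sum of spaces of linear maps $V_\sigma\otimes \mathbb C\to V_\rho\otimes\mathbb C$. Since $V_\sigma$ is a tensor product of spaces $V_\tau$, the group acts on $\mathcal X$ by $g\cdot F=gFg^{-1}$.

- (I1) The invariant polynomials on $\mathcal X$ are spanned by complete contractions. A complete contraction takes a tensor product of copies of the constituent maps, permutes its output factors to match the types of its input factors, and takes the trace. This is the first fundamental theorem [GW09, Theorem 5.3.1], applied to each type after polarization.
- (I2) If all invariant polynomials agree at two points, their orbit closures intersect [DK15, Corollary 2.3.8].
- (I3) Let $\xi\in\mathcal X$ be a rational point whose orbit closure meets a closed $G$-stable subvariety $\mathcal S$ defined over $\mathbb Q$. Then there is a one-parameter subgroup $\lambda$ of $G$, defined over $\mathbb Q$, such that $\lim_{t\to0}\lambda(t)\cdot\xi$ exists and lies in $\mathcal S$. This is Kempf's form of the Hilbert–Mumford criterion [Kem78, Theorem 1.4 and Section 4].

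Cai and Young [CY25] use (I1) and (I2) to characterize sets of tensors that no tensor network can distinguish. The first half of the argument for $3\Rightarrow1$ follows the same route.

**Proof:** $1\Rightarrow2$. No basic operation raises weight. This is clear for (a) and (b), and follows from (G2) for (c) and from (G1) for (d). Order is at most weight, so $k(\varphi)\le w(\varphi)$.

$2\Rightarrow3$. If $\operatorname{tr}N_a\ne\operatorname{tr}N_0$, then $N_a-N_0$ is not nilpotent. Some query then has a pump, with $R$ the identity, and is wild. So $\operatorname{tr}N_y$ never depends on $y$. Treating constant nodes as the control one at a time, we get:

(∗) *The trace of a network from $\rho$ to $\rho$ does not depend on the values of its constant nodes.*

In particular $\operatorname{tr}(N_y^p)$ is independent of $y$ for all $p$. These traces determine the eigenvalues.

$3\Rightarrow1$. Statement 3 also makes $\operatorname{tr}N_y$ independent of $y$, so it implies (∗). Let $\xi$ be the tuple of the following maps:

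- the map of each table other than the constants;
- for each type, pointwise multiplication $V_\tau\otimes V_\tau\to V_\tau$;
- for each type, the unit $\mathbb Q\to V_\tau$, whose image is the constant functions;
- for each type and each $d\in D_\tau$, the evaluation $e_{\tau,d}:V_\tau\to\mathbb Q$ at $d$.

Let $\mathcal X$ be the space of all complex tuples of this shape. Let $\mathcal S$ be the $G$-stable subspace on which $e_{\tau,d}=e_{\tau,0}$ for all $\tau,d$. Obtain $\xi'\in\mathcal S$ from $\xi$ by replacing each $e_{\tau,d}$ with $e_{\tau,0}$.

Every map in $\xi$ is a network. Multiplication lists its input twice as an output, the unit discards its input, and evaluations are constants. Tensor products and permutations of networks are networks. So a complete contraction at $\xi$ is the trace of a network. At $\xi'$ it is the trace of the same network with its constants set to $0$. These traces agree by (∗). By (I1) and (I2), the orbit closure of $\xi$ meets that of $\xi'$, which lies in $\mathcal S$.

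Take $\lambda$ from (I3). It gives rational decompositions $V_\tau=\bigoplus_{j\in\mathbb Z}V_\tau^j$, where $\lambda(t)$ acts on $V_\tau^j$ as $t^{-j}$. Call $j$ the weight. Weights add in tensor products, and scalars have weight $0$. The block of a map that leads from weight $j$ to weight $j'$ is multiplied by $t^{j-j'}$. Since the limit exists, no map in $\xi$ raises weight.

It follows that every evaluation vanishes on $V_\tau^j$ for $j<0$. A function that vanishes at every point is zero, so there are no negative weights. The unit does not raise weight, so $1\in V_\tau^0$. The limit of $e_{\tau,d}$ agrees with $e_{\tau,d}$ on $V_\tau^0$. Since the limit lies in $\mathcal S$, all evaluations agree on $V_\tau^0$. Thus $V_\tau^0$ consists exactly of the constant functions.

Bases of the spaces $V^j_\tau$ now form a grading. The tables and multiplications do not raise weight, which gives (G1) and (G2). ∎

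Statement 3 gives a concrete meaning to weak interaction. One part of a system may change where another part is heading, but it may never change the rates at which that part relaxes.

### 3.1 Comparison to Other Structures

Suppose there is one type and it is binary. A grading then has a single positive weight, so graded separability is separability. The obstruction is also easy to see. By (1), a table that is not separable has a pair of parents, and a setting of the others, for which $g(s,y)=P(1\mid s,y)$ has a nonzero mixed difference. Write

$$\eta(y)=g(1,y)-g(0,y),\qquad \kappa=\eta(1)-\eta(0)\ne0. \tag{2}$$

With $y$ as the control, $\eta(y)$ is the second eigenvalue of the chain on $s$. The map $\Delta$ annihilates constants and sends $s$ to $\kappa s$ plus a constant. So the one-variable query $\varphi(z)=z$ is already wild. This applies to the noisy-or table and to the multiplexer, the basic examples of causal and context-specific independence.

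Sontag and Singh [SS15, Son16] use weighted degrees to prove that moment equations close for feedforward reaction networks. The implication $1\Rightarrow2$ is in that spirit. The new content of Theorem 3.2 is the converse, in which no basis is given in advance, and the spectral criterion.

## 4 Prediction in Temporal Models

### 4.1 The Dichotomy

**Definition 4.1:** A *switching DBN* over $\Gamma$ has typed state variables $X_1,\dots,X_n$. Each has an explicit list of *modes* with rational probabilities. A mode either applies a table of $\Gamma$ to specified variables of the previous time slice, or copies one variable of that slice. At each step, every variable independently draws a mode and applies it.

An instance of $\mathrm{PREDICT}(\Gamma,\varphi)$ consists of such a DBN, a rational product distribution at time $0$, a horizon $T$ in unary, and a list of state variables matching the signature of $\varphi$. The task is to compute the expectation of $\varphi$ on these variables at time $T$. ∎

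If every table in $\Gamma$ has at most one parent, switching DBNs are separable systems in Pfeffer's sense.

Below, hardness refers to polynomial-time Turing reductions. The counting exponential-time hypothesis, #ETH, says that for some $\epsilon>0$ the satisfying assignments of $n$-variable 3-CNF formulas cannot be counted in time $O(2^{\epsilon n})$. The permanent of an $n\times n$ zero-one matrix is #P-hard [Val79], and under #ETH it cannot be computed in time $2^{o(n)}$ [Cur18, Theorem 1.1].

**Theorem 4.2:** *Fix $\Gamma$ and $\varphi$, and let $\ell$ denote the length of an instance.*

1. *If $\varphi$ is tame, $\mathrm{PREDICT}(\Gamma,\varphi)$ can be solved in time $\ell^{O(k(\varphi)+1)}$.*
2. *If $\varphi$ is wild, $\mathrm{PREDICT}(\Gamma,\varphi)$ is #P-hard. Under #ETH it cannot be solved in time $2^{o(n)}\ell^{O(1)}$.*

**Proof:** For part 1, let $k=k(\varphi)$, let $\rho$ be the signature of the whole state, and let $M:V_\rho\to V_\rho$ be the transition operator. Conditioning on the modes shows that $M$ is a mixture of networks. So it preserves $K_\rho(\varphi)$. The query, viewed as a function $f$ of the state, lies in this space. Hence every $M^tf$ has order at most $k$.

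The indicators $\prod_{i\in S}[x_i=a_i]$, with all $a_i\ne0$, form a basis of $V_\rho$. The $O(n^k)$ indicators with $|S|\le k$ span the functions of order at most $k$. The operator $M$ sends such an indicator to

$$\prod_{i\in S}P(X_i^{t+1}=a_i\mid X^t=x).$$

Each factor is an explicit combination of $O(\ell)$ indicators, so the product can be expanded in time $\ell^{O(k+1)}$. Discard the terms of order greater than $k$, and call the resulting matrix $Q$. Since $M^tf$ has no such terms, induction gives $Q^tf=M^tf$. We compute $Q^Tf$ and take its expectation at time $0$. All numbers have polynomial length.

For part 2, fix a pump $(N,a,R)$ from Theorem 2.4, with control type $\tau$. Let $A$ be an $m\times m$ zero-one matrix. Compute $\Delta^mR\varphi$, and choose $s$ with $c=(\Delta^mR\varphi)(s)\ne0$. For rational $p,q\in[0,1]$, build the following static model.

- The variables $U_1,\dots,U_m$ have type $\tau$ and are independent. Each equals $a$ with probability $q$, and $0$ otherwise.
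- Each $Y_i$, for $1\le i\le m$, copies $U_j$ with probability $pA_{ij}/m$. With the remaining probability it is the constant $0$.
- The constants $s$ pass through $m$ copies of $N$, controlled by $Y_1,\dots,Y_m$, and then through $R$.

Put $h_i=\frac1m\sum_jA_{ij}[U_j=a]$. Given $U$, the $Y_i$ are independent, and $Y_i$ equals $a$ with probability $ph_i$ and $0$ otherwise. So the expectation of $\varphi$ is

$$F(p,q)=E_U\Big[\big((N_0+ph_1\Delta)\cdots(N_0+ph_m\Delta)R\varphi\big)(s)\Big].$$

This is a polynomial of degree at most $m$ in each of $p$ and $q$. Its coefficient of $p^m$ is

$$c\,E\prod_ih_i=\frac{c}{m^m}\sum_{\pi:[m]\to[m]}q^{|\pi([m])|}\prod_iA_{i\pi(i)}. \tag{3}$$

The coefficient of $p^mq^m$ is therefore $c\,m^{-m}\operatorname{perm}A$. Interpolation recovers it from the values of $F$ on the grid $\{0,1/m,\dots,1\}^2$.

It remains to realize the model as a DBN. Insert copying nodes to arrange $N$ and $R$ in layers, with inputs in the first layer, outputs in the last, and every edge joining consecutive layers. Their sizes remain constant. In the whole chain, place $s$ in layer 1 and $Y_i$ in the input layer of the $i$th copy of $N$.

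Now make each node a state variable that reads its parents from the previous slice. Each $U_j$ starts with the distribution above and copies itself. The nodes of layer $t$, taken at time $t$, jointly have the distribution of the static model. So $F(p,q)$ is the answer to an instance with $O(m)$ state variables and horizon $O(m)$. Both lower bounds follow. ∎

Propagating the full joint distribution takes time $2^{O(n)}\ell^{O(1)}$. Under #ETH, this is optimal for every wild query, up to the constant in the exponent.

**Corollary 4.3:** *If $\Gamma$ is graded separable, the joint marginal of any fixed number of variables can be predicted in polynomial time. Otherwise this is #P-hard for some fixed number of variables. With one binary type, predicting one variable is polynomial if all tables are separable, and #P-hard otherwise.*

**Proof:** Linear combinations of tame queries are tame. So if some query is wild, the indicator of some assignment is wild. Apply Theorems 3.2 and 4.2 and Section 3.1. ∎

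The space $K_\rho(\varphi)$ plays the role of Pfeffer's self-sufficient family: its expectations at one time determine its expectations at the next. The algorithm also accommodates his weather example, in which the mode probabilities depend on one shared, autonomous Markov chain $W$. We then propagate functions $\sum_w[W=w]f_w$ with $f_w\in K_\rho(\varphi)$, which again form an invariant space.

### 4.2 Identifying Tractable Libraries

Pfeffer observed that self-sufficient families can be difficult to find. In the present setting the difficulty can be made precise.

Recall that a Petri net has tokens on places, and transitions that consume and produce specified tokens. It is *bounded* if the reachable markings have boundedly many tokens. Deciding this is EXPSPACE-hard, even with unary notation [Lip76, Esp98]. The bound, when finite, can exceed any primitive recursive function of the size of the net [MM81].

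**Theorem 4.4:** *Given $\Gamma$ and $\varphi$, it is decidable whether $\varphi$ is tame. The problem is EXPSPACE-hard, even for one-variable queries. Finite values of $k(\varphi)$ have no primitive recursive bound in the size of $(\Gamma,\varphi)$. Graded separability is also decidable.*

**Proof:** Run two searches in parallel. The first looks for a pump. A candidate can be checked by testing the single power $L=\dim V_\rho$.

The second starts from the components of $\varphi$. It applies operations (a), (c) and (d) to each function found, and adds any component of the result that is outside the span of those found so far. If $\varphi$ is tame, this halts, because pure functions with at most $k(\varphi)$ arguments have finite total dimension. Conversely, suppose it halts. Linear combinations of the functions found, placed on arbitrary lists of distinct arguments, include $\varphi$ and are closed under the basic operations. So $\varphi$ is tame. By Theorem 2.4, exactly one search halts.

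For graded separability, search in parallel for a rational grading and for a controlled network that violates statement 3 of Theorem 3.2.

For the lower bounds, take a Petri net. We may assume that it starts with one token and that each transition has one or two inputs and at most two outputs. To arrange this, add a control token that lays down the initial marking and then executes transitions one arc at a time, consuming before producing. The size grows polynomially, and the largest number of tokens grows by one.

Introduce a binary type for each place. For a transition with input places $p_1,\dots,p_j$, introduce a type with domain $\{0,1\}^j$. Give it $j$ deterministic projection tables, the $i$th of which outputs the bit $u_i$ as a variable of type $p_i$. Add one table whose parents $x_o$ have the types of the transition's output places:

$$P(u\mid x)=2^{-j}\Big(1+\prod_i(2u_i-1)\prod_ox_o\Big).$$

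Under this table, the product of any proper subset of the bits has constant expectation. The product of all the bits has expectation $2^{-j}(1+\prod_ox_o)$. Let $\varphi(x)=x$, on the type of the initial token. I claim that $k(\varphi)$ is the supremum of the number of tokens in a reachable marking.

Read a product of distinct bits as a marking. A place variable is a token on its place, and a bit $u_i$ is a token on $p_i$. A basic operation turns such a product into a combination of products. In each of them the marking is unchanged, has lost tokens, or results from firing a transition. Extra tokens never disable a transition. So $K(\varphi)$ lies in the span of products whose markings are contained in reachable markings. This gives the upper bound.

Conversely, suppose $K(\varphi)$ contains the product of place variables that represents some marking. To fire an enabled transition, replace the consumed variables by projections of one new variable, and average that variable over its table. The top component is a nonzero multiple of the product for the new marking. So every reachable marking is represented in $K(\varphi)$, by a function whose order is its number of tokens. ∎

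### 4.3 Systems Without Switching

Theorems 2.4 and 3.2 do not involve switching. It enters only through the variables $Y_i$ in the hardness proof. For binary variables we can say exactly what changes without it. Write a table as $f(x)=P(1\mid x)$.

**Theorem 4.5:** *Let $\Gamma$ have one binary type, and allow only one mode per variable. Predicting one variable takes polynomial time if a single one of the following classes contains all the tables, and is #P-hard otherwise:*

1. *separable tables;*
2. *leaky conjunctions, $f=c\prod_{i\in S}x_i$;*
3. *leaky disjunctions, $1-f=c\prod_{i\in S}(1-x_i)$;*
4. *noisy parities, $1-2f=c\prod_{i\in S}(1-2x_i)$.*

Let $\mathcal P$ be the class of products of unary functions, binary equalities and binary disequalities on Boolean variables. I use the following consequence of the dichotomy in [CLX14]. If $h\notin\mathcal P$, it is #P-hard to sum, over all assignments, a given product of copies of $h$ and of the unary function with values $(1,2)$. Note that a $2\times2$ matrix in $\mathcal P$ is singular, diagonal or antidiagonal.

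**Proof:** By unrolling and layering, the problem is equivalent to computing one marginal in a network with independent inputs. Class 1 is covered by Corollary 4.3. For the other classes let $\chi(z)$ be $z$, $1-z$ or $1-2z$ respectively. Since $\chi^2\in\{\chi,1\}$, the basic operations preserve the form $c\prod_{i\in S}\chi(x_i)$. This gives the algorithm.

Now suppose some table is not separable, and take $g$, $\eta$ and $\kappa$ from (2). Call a unary function $\alpha$ *usable* if computing $E\prod_i\alpha(Y_i)$, for any list of nodes $Y_i$ in a network with independent inputs, reduces to prediction. Append a chain with $P(S_i=1\mid S_{i-1},Y_i)=g(S_{i-1},Y_i)$. The final marginals for $S_0=1$ and $S_0=0$ differ by $E\prod_i\eta(Y_i)$, so $\eta$ is usable. If $\alpha$ is usable, so are its powers, its multiples, and $N\alpha$ for every network $N$ with one input and one output.

If $N\alpha\notin\mathcal P$ for some usable $\alpha$ and some one-output network $N$, prediction is #P-hard. Separate copies of $N$ supply the factors $N\alpha$, and the input distributions supply the unary factors. So assume that $N\alpha\in\mathcal P$ always. I show that $\Gamma$ lies in class 2, 3 or 4.

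First, every usable $\alpha$ satisfies

$$\alpha(0)\alpha(1)=0\quad\text{or}\quad|\alpha(0)|=|\alpha(1)|. \tag{4}$$

Otherwise its powers are proportional to $z+t$ for infinitely many $t$, and $g+t\in\mathcal P$ for all these $t$. But $\det(g+t)=\det g+\kappa t$, so all but finitely many of these matrices are nonsingular and have no zero entry. This proves (4). Since $\eta$ is not constant, it is proportional to $z$, $1-z$ or $1-2z$.

Suppose $\eta$ is proportional to $\chi=1-2z$. Let $N$ have one input and one output, with $N\chi=b+c\chi$ and $c\ne0$. Then $|b|+|c|\le1$. If $b\ne0$, then $|c|<1$, and the usable function

$$N^j\chi=b\,\frac{1-c^j}{1-c}+c^j\chi$$

violates (4) for large $j$. So $b=0$. Apply this to a table $f$ with all parents but one fixed. It shows that changing one parent never changes $|1-2f|$, which is therefore constant. Also $1-2f\in\mathcal P$. Unless it is identically zero, it has no zeros and is a product of unary functions. Each of these has constant absolute value, so $f$ is in class 4.

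Suppose $\eta$ is proportional to $z$. Then $g(0,0)=g(1,0)$; call this value $\gamma$. Let a network with one input have output probability $b+cx$, with $c\ne0$. This function is usable, so $b+cg\in\mathcal P$. That matrix has a column with both entries equal to $b+c\gamma$, and its determinant is $(b+c\gamma)c\kappa$. Hence $b+c\gamma=0$. The identity network gives $\gamma=0$, so always $b=0$.

Consequently, wherever a table $f$ is nonzero, raising a parent from $0$ to $1$ leaves it unchanged. So its support is upward closed and $f$ is constant on it. If nonempty, the support contains the all-ones point. Since $f\in\mathcal P$, the support is then defined by equalities and by conditions $x_i=1$, and so has a least element. Thus $f$ is in class 2. Exchanging $0$ and $1$ handles the remaining case and gives class 3. ∎

### 4.4 Observations

A graded separable system tolerates any fixed number of observations. Let $w^*$ be the largest weight of a basis function. In the backward computation of Theorem 4.2, an observation of one variable multiplies the current function by an indicator. By (G2), this raises its weight by at most $w^*$. With $m$ observations, a one-variable posterior is thus a ratio of two quantities that can each be computed at order $(m+1)w^*$.

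With unboundedly many observations, copying and constants already make exact inference #P-hard. In the model of Theorem 4.2, $P(Y_1=\dots=Y_m=a)=p^mE\prod_ih_i$, which yields the permanent as in (3). If $p,q>0$ and $A$ has no zero row, this probability is a product of $m$ one-variable posteriors. So the boundary found in this paper belongs to prediction, and it disappears for exact monitoring.

## 5 Conclusions and Speculations

For switching systems over a finite library, and assuming FP ≠ #P, exact prediction is tractable precisely when marginals of bounded order are sufficient. They are sufficient for all queries precisely when the library is graded separable. The method of propagating marginals therefore covers every tractable case.

Two questions remain open. The first is the classification without switching on larger domains, where Theorem 4.5 suggests that groups and semilattices will supply the exceptions. The second concerns approximation. Pfeffer [Pfe06] found experimentally that nearly separable systems can be monitored accurately. Theorem 3.2 suggests measuring the departure from graded separability by how far a control can move an eigenvalue. I do not know whether this quantity bounds the error of propagating marginals.
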